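# Lower and Upper Iteration Bounds for Weighted-path Following Interior-point Algorithms Started at a Typical Feasible Point

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted-path following algorithms for convex quadratic optimization (CQO) accept any strictly feasible starting point, but their $\mathcal O(\sqrt n\log\frac n\epsilon)$ bounds hide a factor depending on that point. We study the cost of a typical start, drawn uniformly from the feasible points with duality gap at most $g$. Let $L=\log\frac g\epsilon$. For $g=n$ large and $2^{-n}\le\epsilon\le 1/n$, we construct linear problems with at most four equality constraints on which the following holds for all but an arbitrarily small fixed fraction of the starts. The algorithm of Moussaoui and Achache needs $\Omega(n^2L)$ iterations with its default update, and $\Omega(n^{3/2}L)$ with any constant update that keeps their proximity measure bounded. Every polygonal curve with bounded proximity and nonincreasing gap needs $\Omega(n^{5/4}L)$ segments. Every polygonal curve in a wide two-sided neighborhood of the weighted-path needs $\Omega(nL)$. The first two bounds are matched for all CQO problems. The last two are matched, up to logarithmic factors, for linear problems with a bounded number of equality constraints. From the center of gravity, the worst-case number of segments is $\Theta(nL)$ in the same range of $\epsilon$.

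**Keywords** Convex quadratic optimization, Interior-point methods, Weighted-path, Random starting point, Lower bounds

**AMS 2010 subject classifications** 90C20, 90C51, 90C60

## 1. Introduction

We deal with the convex quadratic optimization (CQO) problem

$$(\mathcal P)\quad \min_x\Big\{\tfrac12x^TQx+c^Tx:\ Ax=b,\ x\ge0\Big\}$$

together with its dual

$$(\mathcal D)\quad \max_{(x,y,z)}\Big\{b^Ty-\tfrac12x^TQx:\ A^Ty+z-Qx=c,\ z\ge0\Big\}.$$

Here $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$. Linear optimization (LO) is the case $Q=0$.

A weighted-path following interior-point algorithm (IPA) avoids centering by following the curve on which $xz$ stays proportional to its initial value. Such methods were developed by Ding and Li [11], Jansen et al. [13], Darvay [9] and, for CQO, Achache [1]. Moussaoui and Achache [15] derived a full-Newton step version from the function $t^{3/2}$. Their iteration bound is $\mathcal O(\sqrt n\,\sigma_C\log\frac n\epsilon)$, where $\sigma_C$ is the ratio of the largest to the smallest weight. It has the classical order $\sqrt n$ only for nearly centered starts, whereas the method is meant for the other ones.

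The known lower bounds do not settle what these other starts usually cost. Megiddo and Shub [14] obtained long trajectories from special starts near the boundary. Deza et al. [10] bent the central-path with repeated constraints, and in this way Mut and Terlaky [16] forced $n^{1/2-\varepsilon}$ predictor-corrector iterations for a constant reduction of the barrier parameter. Repetition acts as an integer weight, so these examples concern specially designed weights. Allamigeon et al. [2, 3] bounded iteration counts by counting the segments of polygonal curves near the central-path, a model that we adopt. For the central-path, however, no lower bound can exceed $\mathcal O(\sqrt n)$ per halving of the gap. Probabilistic analyses such as [5] randomize the data rather than the start.

In this paper the problem is fixed, and the start is uniform among the feasible points with gap at most $g$. To our knowledge this question has not been studied. With $L=\log\frac g\epsilon$, each bound below holds with probability at least $1-\eta$, for any fixed $\eta>0$.

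| Way of following the weighted-path | Lower bound | Upper bound |
|---|---|---|
| Algorithm of [15], default update | $\Omega(n^2L)$ | $\mathcal O(n^2L)$, all CQO |
| Same algorithm, best constant update with bounded proximity | $\Omega(n^{3/2}L)$ | $\mathcal O(n^{3/2}L)$, all CQO |
| Any polygonal curve with bounded proximity and nonincreasing gap | $\Omega(n^{5/4}L)$ | $\tilde{\mathcal O}(n^{5/4}L)$, LO with fixed $m$ |
| Any polygonal curve in a wide two-sided neighborhood | $\Omega(nL)$ | $\tilde{\mathcal O}(nL)$, LO with fixed $m$ |

The lower bounds hold on explicit LO problems with $m\le4$, for $g=n$ large and $2^{-n}\le\epsilon\le1/n$. Thus the default update of [15] can be improved by a factor of order $\sqrt n$ on these problems, but no search direction or step rule that stays near the weighted-path recovers the classical bound. By contrast, centering first solves an LO problem in $\mathcal O(\sqrt n(\log\sigma_C+L))$ iterations [13].

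Products, quotients, powers and logarithms of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The symbol $\tilde{\mathcal O}$ hides powers of $\log n$. Hidden constants, and the meaning of "$n$ large", may depend on the fixed parameters $\eta,\gamma,\tau$ introduced below, and in Subsection 3.1 also on $m$.

Section 2 describes the algorithm and the four iteration counts. Section 3 proves the upper bounds. Section 4 contains the examples and the lower bounds, and Section 5 concludes.

## 2. Weighted-path following from a typical point

### 2.1. The weighted-path and the starting point

A point $P=(x,y,z)$ is *feasible* if it satisfies the constraints of $(\mathcal P)$ and $(\mathcal D)$, and *strictly feasible* if moreover $x,z>0$. We assume throughout that a strictly feasible point exists. Then every positive vector equals $xz$ for exactly one strictly feasible point (see [15]).

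The gap $G=x^Tz=x^TQx+c^Tx-b^Ty$ is convex on the feasible set. For $g>0$ put

$$K_g=\{P\text{ feasible}:\ G(P)\le g\}.$$

Any two feasible points satisfy $(x-x')^T(z-z')\ge0$, that is,

$$x^Tz'+z^Tx'\le G(P)+G(P').\tag{1}$$

Hence $K_g$ is bounded, and it is a convex body in the $n$-dimensional affine space defined by the equality constraints. All probabilities refer to a start $P^0$ that is uniform in $K_g$, and $\eta\in(0,1)$ is fixed.

For a strictly feasible start we write

$$w=x^0z^0,\qquad \omega_0=\sqrt w,\qquad \sigma_C=\frac{\max(\omega_0)}{\min(\omega_0)},\qquad \chi=\frac{\|\omega_0\|}{\min(\omega_0)},$$

so that $\sigma_C\le\chi\le\sqrt n\,\sigma_C$. The *weighted-path* consists of the points $P(\mu)$ with $xz=\mu w$, $0<\mu\le1$. Its derivatives with respect to $\log\mu$ satisfy $\dot x/x+\dot z/z=e$ and $\dot x^T\dot z\ge0$. Therefore

$$\|\omega_0\dot x/x\|\le\|\omega_0\|,\qquad \|\omega_0\dot z/z\|\le\|\omega_0\|.\tag{2}$$

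### 2.2. The search direction and the proximity measure

Let $v=\sqrt{xz}$. For a target $\omega>0$, the direction of [15] solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta z-Q\Delta x=0,\qquad z\Delta x+x\Delta z=v\,p_v(\omega),\tag{3}$$

where $p_v(\omega)=\frac23v^{-2}(\omega^3-v^3)$. Note that

$$p_v((1-\theta)\omega)=(1-\theta)^3p_v(\omega)-\tfrac23\big(1-(1-\theta)^3\big)v.\tag{4}$$

The proximity measure of [15], with its denominator read as the smallest weight, is

$$\delta(v;\omega)=\frac{3\|p_v(\omega)\|}{2\min(\omega)}.$$

We use one result of that paper [15, Lemmas 3.2 and 3.4]: if $\delta(v;\omega)\le1$, then the full step (3) is strictly feasible and $\delta(v_+;\omega)\le\delta(v;\omega)^2$.

With $r=v/\omega$ we have $\frac32|p_v(\omega)|=\omega|r^{-2}-r|\ge|v-\omega|$. So $\delta(v;\omega)\le\tau$ implies

$$\|v-\omega\|\le\tau\min(\omega),\qquad (1+\tau)^{-1}\omega^2\le v^2\le(1+\tau)^2\omega^2.\tag{5}$$

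Fix $\tau\ge1$ and $\gamma\ge2$. The *narrow* and *wide* neighborhoods of the weighted-path are the following sets of strictly feasible points:

$$\mathcal N_\tau=\{P:\ \delta(v;\nu\omega_0)\le\tau\text{ for some }\nu>0\},\qquad \mathcal W_\gamma=\{P:\ \max(xz/w)\le\gamma\min(xz/w)\}.$$

By (5), $\mathcal N_\tau\subset\mathcal W_{(1+\tau)^3}$.

### 2.3. The algorithm and the iteration counts

We state the algorithm of [15] with initial target $\sqrt{x^0z^0}$ and with the gap as stopping test.

> **Algorithm 1.**
> **Input:** a strictly feasible $P^0$, an accuracy $\epsilon>0$, an update $\theta\in(0,1)$.
> Set $P:=P^0$ and $\omega:=\omega_0$.
> **while** $x^Tz>\epsilon$ **do:** set $\omega:=(1-\theta)\omega$, solve (3), and set $P:=P+\Delta P$.

A run is *admissible* if each iterate is strictly feasible and satisfies $\delta(v;\omega)\le\tau$ for the target just used. No proximity is required between the update of $\omega$ and the Newton step. We study four numbers.

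- $T_D$ is the number of iterations for the default $\theta=1/(36\sqrt{2n}\,\sigma_C)$ of [15].
- $T_C$ is the least number of iterations of an admissible run. Here $\theta$ may depend on both the problem and the start.
- $T_N$ is the least number of segments of a polygonal curve in $\mathcal N_\tau$, with nonincreasing gap, from $P^0$ to a point with $G\le\epsilon$.
- $T_W$ is the least number of segments of a polygonal curve in $\mathcal W_\gamma$ from $P^0$ to a point with $G\le\epsilon$.

## 3. Convergence analysis

In this section $0<\epsilon\le g/2$. Let $\hat x_i$ and $\hat z_i$ be the maxima of $x_i$ and $z_i$ on $K_g$; they are the analogues of the max central path of [3]. Since $xz$ takes every positive value, the maximum of $x_iz_i$ on $K_g$ equals $g$. In particular $\hat x_i\hat z_i\ge g$.

We also use Minkowski's theorem [7]: at the center of gravity of a $k$-dimensional convex body, a nonnegative affine function is at least $1/(k+1)$ times its maximum.

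The first lemma bounds the weights by a standard homothety argument. See [6] for related links between volume and the depth of a point.

**Lemma 3.1.** *Let $0<\lambda<1$, and fix $\bar P\in K_g$ and an index $i$. Each of the following events has probability at least $1-\lambda$:*

*(a) $x^0\ge\frac\lambda n\bar x$ and $z^0\ge\frac\lambda n\bar z$;*

*(b) $w_i\ge\lambda^2g/n^2$;*

*(c) $\chi\le n^{3/2}/\lambda$.*

*If instead $P^0$ is the center of gravity of $K_g$, then $\chi\le n+1$.*

*Proof.* Event (a) holds on the subset $(1-\frac\lambda n)K_g+\frac\lambda n\bar P$ of $K_g$, whose relative volume is $(1-\frac\lambda n)^n\ge1-\lambda$. For (b), choose $\bar P$ with $\bar x_i\bar z_i=g$. For (c), choose $\bar x\bar z=\frac gne$ and use $\|\omega_0\|^2\le g$. At the center of gravity, $w_i\ge\hat x_i\hat z_i/(n+1)^2\ge g/(n+1)^2$ for every $i$. □

The next lemma tells when a chord of the weighted-path stays close to the path.

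**Lemma 3.2.** *Let $P=P(\mu)$ and $P'=P(\mu')$, where $\log(\mu/\mu')=h$. Suppose that $\|\log(z'/z)\|_\infty\le\beta$ and $0<h\le\beta\le\frac1{100}$. Then the segment from $P$ to $P'$ lies in $\mathcal W_2$ and the gap decreases along it. If $4h\beta\chi\le1$, the segment also lies in $\mathcal N_1$.*

*Proof.* Write $\Delta P=P'-P$. We have $\|\log(x'/x)\|_\infty\le2\beta$, so $|\Delta z/z|\le2\beta e$ and $|\Delta x/x|\le4\beta e$. Integrating (2) shows that $\|\omega_0\Delta x/x\|$ and $\|\omega_0\Delta z/z\|$ are at most $2h\|\omega_0\|$. At $P+\lambda\Delta P$, $0\le\lambda\le1$,

$$v^2=\omega^2-\lambda(1-\lambda)\Delta x\Delta z,\qquad\text{where }\ \omega^2=((1-\lambda)\mu+\lambda\mu')w\ge\tfrac12\mu w.$$

Thus $r=v/\omega$ satisfies $|r^2-e|\le\beta|\Delta x/x|\le4\beta^2e$, and the point lies in $\mathcal W_2$. In this range $|r^{-2}-r|\le2|r^2-e|$, so $\delta(v;\omega)\le4h\beta\chi$. Finally, the derivative of the gap in $\lambda$ is at most

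$$(\mu'-\mu)\|\omega_0\|^2+\Delta x^T\Delta z\le\mu\|\omega_0\|^2\big(-\tfrac h2+4h^2\big)<0.\qquad\square$$

Iteration bounds in terms of $\chi$ are familiar in target-following (cf. [8, 13]). Combined with Lemma 3.1, they become independent of the weights.

**Theorem 3.1.** *For every CQO problem, with probability at least $1-\eta$,*

$$T_D=\mathcal O(n^2L)\qquad\text{and}\qquad T_C,\ T_N,\ T_W=\mathcal O(n^{3/2}L).$$

*From the center of gravity of $K_g$, the counts $T_C$, $T_N$ and $T_W$ are $\mathcal O(nL)$.*

*Proof.* Let $\theta\le1/(16\chi)$; the default update satisfies this. Suppose that $\delta(v;\omega)\le\frac14$, as is true initially. Then $\|v\|\le\frac54\|\omega\|$ by (5), and (4) gives

$$\delta(v;(1-\theta)\omega)\le\frac14+\frac{3\theta}{1-\theta}\cdot\frac54\chi\le\frac12.$$

The Newton step therefore restores $\delta\le\frac14$, and the run is admissible. After $k$ steps $G\le2(1-\theta)^{2k}g$, so the run has $\mathcal O(L/\theta)$ iterations. Hence $T_C=\mathcal O(\chi L)$ and $T_D=\mathcal O(\sqrt n\,\chi L)$.

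By (2), Lemma 3.2 applies with $h=1/(100\chi)$ and $\beta=1/100$. This gives $T_N,T_W=\mathcal O(\chi L)$. Now apply Lemma 3.1. □

### 3.1. Better bounds for LO with few equality constraints

Let $Q=0$ and let $m$ be fixed. Write $z(y)=c-A^Ty$ and $V(y)=\{i:z_i(y)<0\}$. Call the index $i$ *thin* if $x_i^0\le\hat x_i/(2n)$. We need two published results.

- (Rogers and Shephard [18].) If an affine map sends an $n$-dimensional convex body onto a convex body $K'\subset\mathbb R^k$, then the image of the uniform distribution has density at most $\binom nk/\mathrm{vol}(K')$.
- (Pollack and Roy [17].) For fixed $k$, a subset of $\mathbb R^k$ defined by a Boolean combination of sign conditions on $s$ polynomials of degree at most $d$ has $\mathcal O((sd)^k)$ connected components.

The following lemma is modeled on the $\varepsilon$-net argument of Haussler and Welzl [12].

**Lemma 3.3.** *For $n$ large, the following statements hold together with probability at least $1-\eta$:*

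*(a) $\chi=\mathcal O(n^{3/2})$, and $\|\omega_0\|/(\omega_0)_i=\mathcal O(n)$ for every $i$ that is not thin;*

*(b) every set $V(y)$, $y\in\mathbb R^m$, that contains only thin indices has $\mathcal O(\log n)$ elements.*

*Proof.* Choose $\bar P\in K_g$ such that $\bar y$ is the center of gravity of the projection of $K_g$ on the $y$-space. Then $\bar z\ge\hat z/(m+1)$. Apply Lemma 3.1(a) and (c) with $\lambda=\eta/3$. With probability at least $1-2\eta/3$ we get $\chi\le3n^{3/2}/\eta$, and $w_i\ge\eta g/(6(m+1)n^2)$ for all $i$ that are not thin. This proves (a).

For (b), fix an index set $S$. The projection of $K_g$ on the $x$-space is the primal feasible set cut by one inequality, so its vertices have at most $m+1$ nonzero coordinates. Choose any vertex $x^*$, and for each $i$ a vertex $x^{(i)}$ attaining $\hat x_i$.

Delete the support of $x^*$ from $S$. On the remaining indices, draw an arc from $i$ to $j\ne i$ when $x^{(i)}_j>0$. All out-degrees are at most $m$, so there is an independent set $S'$ of size $k\ge(|S|-m-1)/(2m+1)$.

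The projection of $K_g$ on the coordinates $x_i$, $i\in S'$, contains the origin and $\hat x_i$ times each unit vector. Its volume is thus at least $\prod_{i\in S'}\hat x_i/k!$. By [18], the probability that all of $S$ is thin is at most $\binom nk k!(2n)^{-k}\le2^{-k}$.

The sets $V(y)$ do not depend on $P^0$, and there are $\mathcal O(n^m)$ of them. A union bound over those with at least $C\log n$ elements, with $C$ large, shows that (b) fails with probability at most $\eta/3$. □

**Theorem 3.2.** *Fix $m$. For every LO problem with $m$ equality constraints and $n$ large, with probability at least $1-\eta$,*

$$T_W=\mathcal O\big(n(\log n)^{2m+4}L\big),\qquad T_N=\mathcal O\big(n^{5/4}(\log n)^{2m+4}L\big).$$

*Proof.* Assume the conclusions of Lemma 3.3. By (2), the range $-L\le\log\mu\le0$ splits into $\mathcal O(nL)$ intervals of length at most $1/n$, on each of which

$$|z_i(\mu)-\bar z_i|\le\frac{\bar z_i}{4m}\quad\text{for every } i \text{ that is not thin}.$$

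Here $(\bar y,\bar z)$ is the value at one end of the interval. Fix such an interval.

*Step 1: few slacks vary much.* Among the vectors $y(\mu)-\bar y$, choose a basis $u_1,\dots,u_k$ of their span with maximal volume. By Cramer's rule, the arc lies in

$$\mathcal B=\Big\{\bar y+\sum_l\xi_lu_l:\ \|\xi\|_\infty\le1\Big\}.$$

Let $U$ be the set of $i$ such that $|z_i(\bar y+u_l)-\bar z_i|>\bar z_i/(4m)$ for some $l$. All its elements are thin, and it is the union of the $2k\le2m$ sets $V(\bar y\pm4mu_l)$. Hence $|U|=\mathcal O(\log n)$. For $i\notin U$ we have $|z_i/\bar z_i-1|\le\frac14$ on $\mathcal B$.

*Step 2: an approximation of low degree.* The point $y(\mu)$ minimizes

$$F_\mu(y)=-b^Ty/\mu-\sum_iw_i\log(z_i(y)/\bar z_i).$$

For $i\notin U$, replace the logarithm by its Taylor polynomial of degree $d\ge2$ at $1$. On $[\frac34,\frac54]$ this polynomial has error at most $4^{-d}$ and second derivative at most $-\frac29$. The modified function is therefore strictly convex on $\{y\in\mathcal B:z_i(y)>0,\ i\in U\}$. It has a unique minimizer $\tilde y(\mu)$ there, which is continuous in $\mu$.

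Put $\tilde z=z(\tilde y)$ and $r=\tilde z(\mu)/z(\mu)$. Since $Ax(\mu)=b$,

$$\sum_iw_i(r_i-1-\log r_i)=F_\mu(\tilde y(\mu))-F_\mu(y(\mu))\le2\cdot4^{-d}\|\omega_0\|^2.$$

As $\chi=\mathcal O(n^{3/2})$, a degree $d=\mathcal O(\log n)$ ensures $\|\log r\|_\infty\le1/n$.

*Step 3: the length of the approximation.* In the variables $(\mu,\xi)$, the graph of $\tilde y$ is described by its constraints and optimality conditions. After multiplying the partial derivatives by $\mu\prod_{i\in U}z_i$, these are sign conditions on $\mathcal O(\log n)$ polynomials of degree $\mathcal O(\log n)$. By [17], every level set of the functions $\xi_l(\mu)$ and $\log\tilde z_i(\mu)$ has $\mathcal O((\log n)^{2m+2})$ components.

For all but countably many levels, these components are points. By Banach's indicatrix formula, the total variation of each function is thus $\mathcal O((\log n)^{2m+2})$ times the length of its range. That length is at most $2$ for $\xi_l$. It is $\mathcal O(\log n)$ for $\log\tilde z_i$, because (1) gives $z_i(\mu')/z_i(\mu)\le3\chi^2$ within the interval.

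The functions $\log\tilde z_i$ with $i\notin U$ are uniformly Lipschitz in $\xi$. Summing over $l$ and over $i\in U$, we find that the curve $\log\tilde z(\mu)$ has length $\mathcal O((\log n)^{2m+4})$ in the maximum norm.

*Step 4: chords.* Let $4/n\le\beta\le1/100$. By Steps 2 and 3, the interval splits into $\mathcal O(\beta^{-1}(\log n)^{2m+4})$ parts of length $h\le\beta/n$, over each of which $\log z$ changes by at most $\beta$ in the maximum norm. For $T_W$, apply Lemma 3.2 with $\beta=1/100$. For $T_N$, we have $4h\beta\chi=\mathcal O(\beta^2\sqrt n)$, so it suffices to take for $\beta$ a small multiple of $n^{-1/4}$. □

Theorem 3.2 asserts the existence of curves with few segments. It does not provide an algorithm for finding them.

## 4. Examples and lower bounds

From now on $Q=0$, $g=n$, and $n$ is large. We specify each problem by its dual slacks $z_i(y)$. The dual objective is to minimize a coordinate $f$ of $y$, so $Ax=b$ means that $x^Tz(y)-f$ does not depend on $y$. Let

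$$\ell_s(t)=2st-s^2=t^2-(t-s)^2.$$

Both examples have $M$ slacks equal to $t$, whose multipliers have sum $\zeta$, and one slack $1-t$, with multiplier $\rho$. The remaining slacks are called *light*. The number $M\ge n/2$ is chosen so that there are $n$ slacks in all.

**Example 1** ($m=2$). Let $N=\lfloor\alpha n\rfloor$, where $\alpha\in(0,\frac18]$ is fixed, and let $y=(t,f)$. The light slacks are

$$z_j=f-\ell_{s_j}(t),\qquad s_j=\frac jN,\quad j=0,\dots,N.$$

**Example 2** ($m=4$). Let $N=\lfloor n/8\rfloor$, $y=(t,a_0,a_1,f)$ and $a=a_0+a_1$. The light slacks are

$$z_j=f-(1-s_j^2)a-2s_j(a_0-a_1),\qquad s_j=\frac j{10N},\quad j=0,\dots,N,$$

together with $a_0$, $a_1$ and

$$a_{k\bmod2}-\ell_{t_k}(t),\qquad t_k=2^{-k},\quad k=0,\dots,N.$$

At a typical start, the many copies of $t\ge0$ leave the light slacks only a share $\mathcal O(1/n)$ of the gap. This forces the weighted-path to run very close to a polygon with $N$ vertices. In Example 2 that polygon is traversed repeatedly, as in the deformed products of Amenta and Ziegler [4].

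We first record some identities. Consider the light slacks of the form "variable minus $\ell_s(t)$", counting $a_0$ and $a_1$ with $s=0$. Let $\phi(t)$ be the sum of their functions $\ell_s(t)$ weighted by their multipliers, and let $q$ be the slope of $\phi$. The system $Ax=b$ says that

$$\sum_{j=0}^Nx_j=1,\qquad \zeta-\rho=q,$$

and, in Example 2, that the multipliers of these slacks for $a_0$ and for $a_1$ sum to $\sum_jx_j(1-s_j^2\pm2s_j)$, respectively. Each of these two sums is at least $\frac12$, and their total is at most $2$.

In both examples, therefore, $0\le q\le4$, $\phi(1)\ge0$, $|\phi|\le2$ on $[0,1]$, and $\phi(t)\le2t^2$ for all real $t$. If $\Lambda$ is the sum of the light products $x_iz_i$, then

$$\Lambda=f-\phi(t),\qquad G=t\zeta+(1-t)\rho+\Lambda=\zeta+f-\phi(1).\tag{6}$$

Both problems are strictly feasible and the minimum of $f$ is $0$, so $0\le f\le G$. Using a tangent $\ell_s$ with $t/2\le s\le t$, we get

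$$f\ge\tfrac12t^2\ \text{ for }t\ge\tfrac1N\ \text{ (Example 1)},\qquad f\ge a\ge\tfrac12t^2\ \text{ for }t\ge t_N\ \text{ (Example 2)}.\tag{7}$$

### 4.1. The weights of a typical start

For $\kappa\ge2$, call a strictly feasible point of $K_n$ *ordinary* if

$$1/\kappa\le t\le1-1/\kappa,\qquad f\le\kappa,\qquad\rho\ge n/4.$$

**Lemma 4.1.** *There is a $\kappa$, depending only on $\eta$, such that in both examples and for $n$ large, $P^0$ is ordinary with probability at least $1-\eta/3$, and the center of gravity of $K_n$ is ordinary.*

*Proof.* Condition on the light multipliers and put $n'=n+\phi(1)\in[n,n+2]$. Let $Y$ be the dual feasible set. By (6), the density of $(y,\zeta)$ is proportional to $\zeta^{M-1}$ on $\{y\in Y,\ q\le\zeta\le n'-f\}$.

The set $Y$ contains the unit box $t\in[0,1]$, $a_0,a_1\in[1,2]$, $f\in[5,6]$, where $a_0,a_1$ are omitted in Example 1. Hence the density of $y$ is at most

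$$\frac{\max(n'-f,0)^M}{(n'-6)^M-4^M}\le C\exp(-f/3).$$

In this proof $C$ denotes absolute constants. On $Y$ we have $0\le t\le1$ and $0\le a_0,a_1\le f$. It follows that $t$ has density at most $C$ and that $f$ has mean at most $C$. The same denominator shows that $\zeta\le n/2$ has probability at most $Cn^32^{-M}$.

These estimates persist when the conditioning is removed, and $\rho\ge\zeta-4$. Markov's inequality gives the first claim. Taking the means of $t$, $f$ and $\rho$ gives the second. □

Fix this $\kappa$. At an ordinary start:

- $G(P^0)\ge n/4$, and the light weights sum to at most $2\kappa$;
- the weights of the slacks $t$ sum to at least $n/(4\kappa)$;
- the weight of the slack $1-t$ lies in $[n/(4\kappa),n]$;
- $w_j\le2\kappa x_j^0$ for $j=0,\dots,N$.

The next lemma finds one very small multiplier whose neighbors are not large.

**Lemma 4.2.** *In either example, let $J\subset\{0,\dots,N\}$ be a fixed set of $\Omega(N)$ consecutive indices. With probability at least $1-\eta/3$, some $j\in J$ satisfies*

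$$x_j^0\le\frac C{|J|^2},\qquad\sum_{0\le i\le N,\ i\ne j}\frac{x_i^0}{(i-j)^2}\le\frac C{|J|},$$

*where $C$ depends only on $\eta$.*

*Proof.* Take $r=\lfloor|J|/4\rfloor$ disjoint blocks of four consecutive indices in $J$. For every $y$, the slack $z_j(y)$ is a quadratic polynomial in $j$. So adding a multiple of $(1,-3,3,-1)$ to $x$ on a block changes neither $Ax$ nor the gap.

Condition on $P^0$ modulo these $r$ directions. The corresponding section of $K_n$ is a product of segments, so the blocks become independent and uniform on their segments.

Let $X_i$ be the sum of $x^0$ over the block containing $i$, and let $X_i=x_i^0$ outside the blocks. These numbers are fixed by the conditioning, and $\sum_{i=0}^NX_i\le4$. The numbers

$$S_j=\sum_{i=0}^N\frac{X_i}{1+(i-j)^2}$$

therefore sum to at most $16$. Hence at least $r/2$ blocks have $S_j\le32/r$ for all their indices. For these indices $X_j\le32/r$, and the sum in the statement is at most $64/r$.

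On each segment some coordinate $x_j$ vanishes at an endpoint. It is affine and at most $X_j$, so $x_j^0\le\lambda X_j/r$ has probability at least $\lambda/r$, for $0<\lambda\le r$. The probability that this fails in all the selected blocks is at most $\exp(-\lambda/2)$. Take $\lambda=2\log(3/\eta)$. □

We now bound the products near the weighted-path.

**Lemma 4.3.** *Let $P^0$ be ordinary, $t_*=1/(16\gamma\kappa)$ and $B=128\gamma\kappa$. For $n$ large, every point of $\mathcal W_\gamma$ with $t\le t_*$ satisfies*

$$\rho\le\zeta\le32t,\qquad xz\le\frac{Bt^2}n\,w.$$

*In particular, $G\le Bt^2$ and $\Lambda\le2\kappa Bt^2/n$.*

*Proof.* Comparing each product with those of the slacks $t$ gives $xz\le4\gamma\kappa\,t\zeta\,w/n$. Thus $(1-t)\rho\le\zeta/4$, so $q=\zeta-\rho\ge\zeta/2$. Also $\Lambda\le8\gamma\kappa^2t\zeta/n\le t\zeta/4$. By (6) and $f\ge0$,

$$\tfrac12t\zeta\le tq=\phi(2t)-\phi(t)\le8t^2+\Lambda\le8t^2+\tfrac14t\zeta.$$

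Hence $\zeta\le32t$, and the claims follow. □

### 4.2. Constant updates

Admissibility is a condition on the iterates only. The following lemma extends it to the steps between them.

**Lemma 4.4.** *There is an $H\ge1$, depending only on $\tau$, such that along any step of an admissible run, each coordinate of $x$ and $z$ stays within a factor $H$ of its value at the beginning of the step. Consequently, all steps lie in $\mathcal W_{\gamma'}$, where $\gamma'=H^4(1+\tau)^3$.*

*Proof.* By (3), the gap after the first step is at least $\frac13\|\omega_0\|^2$. Then (5) gives $(1-\theta)^2\ge1/(3(1+\tau)^2)$. In a step with target $\omega_+$, the positive vectors $x_+/x$ and $z_+/z$ satisfy, by (3) and (5),

$$\frac{x_+}x+\frac{z_+}z=\frac43e+\frac23\Big(\frac{\omega_+}v\Big)^3\le2(1+\tau)^{3/2}e,\qquad\frac{x_+z_+}{xz}\ge\frac{(1-\theta)^2}{(1+\tau)^3}\,e.$$

So both vectors are bounded above and away from zero in terms of $\tau$. The last claim follows from (5). □

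**Theorem 4.1.** *There is an $\alpha>0$, depending only on $\eta$ and $\tau$, such that in Example 1, for $n$ large and $0<\epsilon\le1/n$, with probability at least $1-\eta$,*

$$T_C=\Omega\Big(n^{3/2}\log\frac n\epsilon\Big),\qquad T_D=\Omega\Big(n^2\log\frac n\epsilon\Big).$$

*Proof.* Take $t_*$ and $B$ from Lemma 4.3, applied with $\gamma'$. Apply Lemmas 4.1 and 4.2 with $J=\{j:t_*/4\le s_j\le t_*/2\}$. With probability at least $1-\eta$, the start is ordinary and some $j\in J$ has

$$w_j\le\frac{C_1}{N^2},\qquad\sum_{i\ne j}\frac{w_i}{(i-j)^2}\le\frac{C_1}N.$$

The constant $C_1$ does not depend on $\alpha$. All sums in this proof run over indices in $\{0,\dots,N\}$.

Put $\beta=1/(16H^4)$ and $\alpha=\min\{\frac18,\beta/(BC_1)\}$. Consider the polygonal curve of an admissible run. By Lemmas 4.3 and 4.4, at its points with $t\le t_*$,

$$x_jz_j\le\frac\beta{N^3},\qquad\sum_{i\ne j}\frac{x_iz_i}{(i-j)^2}\le\frac\beta{N^2}.\tag{8}$$

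*Step 1: a critical iterate.* The curve starts with $t>t_*$, and by (7) it ends with $t<t_*/4$. So it has an arc on which $t$ passes from $t_*$ to $s_j$ within $[s_j,t_*]$. Put $D_i=x_i/z_i$.

At $t=t_*$ we have $z_j\ge t_*^2/4-1/(4N^2)$, so $D_j<N^2$ by (8). At $t=s_j$ we have $z_i\ge(i-j)^2/N^2$, so (8) gives $x_j\ge1-\beta$ and then $D_j>N^2$. Hence $D_j=N^2$ at some point of the arc.

At that point $x_j=N^2z_j\le\frac14$ by (8). With $\xi=2N(t-s_j)\ge0$,

$$N^2z_{j+k}=N^2z_j+k(k-\xi).$$

Since $z_{j+1}>0$, we have $\xi\le\frac54$. Therefore $N^2z_{j+k}\ge k^2/4$ for $k\ne0,1$, and (8) yields

$$\sum_{k\ne0,1}x_{j+k}\le4\beta\le\tfrac14,\qquad\sum_{k\ne0,1}k^2D_{j+k}\le16\beta N^2\le N^2.$$

It follows that $x_{j+1}\ge\frac12$, and then $D_{j+1}\ge N^2/(4\beta)$ by (8). Moreover, $D_*:=\zeta/t+\rho/(1-t)\le64$ by Lemma 4.3.

Now pass to the iterate that begins the step containing this point. By Lemma 4.4, it satisfies $v_j\le HN^{-3/2}$ and

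$$\frac{N^2}{H^2}\le D_j\le H^2N^2,\quad D_{j+1}\ge4H^2N^2,\quad\sum_{k\ne0,1}k^2D_{j+k}\le H^2N^2,\quad D_*\le64H^2.\tag{9}$$

*Step 2: the Newton step at this iterate.* Let $\Pi$ be the orthogonal projection onto the range of $\mathrm{diag}(\sqrt{x/z})A^T$. Since $Ax=b$, we have $(\Pi v)_j=\sqrt{D_j}\,(\bar f-2s_j\bar t)$, where $(\bar t,\bar f)$ minimizes

$$\tfrac12D_*\bar t^{\,2}+\tfrac12\sum_iD_i(\bar f-2s_i\bar t)^2-\bar f.$$

With $S=\sum_iD_i$, solving this problem in two variables gives

$$\bar f-2s_j\bar t=\frac{D_*+4\sum_iD_is_i(s_i-s_j)}{S\big(D_*+4\sum_iD_is_i^2\big)-4\big(\sum_iD_is_i\big)^2}.$$

By (9), the numerator is at least $\frac{4s_j}N(D_{j+1}-H^2N^2)\ge\frac{2s_j}ND_{j+1}$. The denominator is positive and at most

$$S\Big(D_*+4\sum_iD_i(s_i-s_{j+1})^2\Big)\le2D_{j+1}\cdot84H^2.$$

Hence $(\Pi v)_j\ge s_j/(84H^3)=\Omega(1)$.

Let $\omega$ be the target of this iterate. System (3) says that $d_z:=\sqrt{x/z}\,\Delta z$ equals $\Pi p_v((1-\theta)\omega)$. By Lemma 4.4, $|(d_z)_j|=v_j|\Delta z_j|/z_j\le Hv_j$. From (4) and (5) we obtain

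$$\tfrac23\theta\,(\Pi v)_j\le|(d_z)_j|+\|p_v(\omega)\|\le\big(H+\tau\sqrt{1+\tau}\big)v_j.$$

Thus every admissible run has $\theta=\mathcal O(n^{-3/2})$.

*Step 3: counting iterations.* By (5), the gap after $k$ steps is at least $(1-\theta)^{2k}n/(4(1+\tau))$. So the run needs $\Omega(\theta^{-1}\log\frac n\epsilon)$ steps, which proves the bound on $T_C$.

Comparing the weight of the slack $1-t$ with $w_j$ gives $\sigma_C=\Omega(n^{3/2})$. The default update is therefore $\mathcal O(n^{-2})$. Its run is admissible by the proof of Theorem 3.1, and the bound on $T_D$ follows. □

*Remark.* If $\theta$ is chosen from $\omega_0$ alone, as in [15], then positivity on all problems already forces $\theta=\mathcal O(n^{-3/2})$ at these starts. Indeed, let $(\omega_0)_j=\min(\omega_0)$. Consider the LO problem with $x^0=z^0=\omega_0$ whose matrix has a single row, equal to $\omega_0/\|\omega_0\|$ plus the $j$-th unit vector. Its first step has $\Delta z_j/z_j\le-\theta(1+\chi)/3$, so $\theta<3/\chi\le3/\sigma_C$ is necessary.

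### 4.3. Arbitrary directions and step sizes

In Example 2 put $u=(a_0-a_1)/a$ and $E=f/a-1-u^2$. Then

$$z_j=a\big(E+(u-s_j)^2\big),\qquad j=0,\dots,N.\tag{10}$$

The next lemma shows that $u$ oscillates while $E$ is mostly tiny. Recall that the spacing of the $s_j$ is $s_1=1/(10N)$.

**Lemma 4.5.** *In Example 2, let $P^0$ be ordinary, $n$ large, $2^{-n}\le\epsilon\le1/n$ and $R=\lceil2000B\kappa\rceil$. Every polygonal curve in $\mathcal W_\gamma$ from $P^0$ to a point with $G\le\epsilon$ contains $\Omega(\log\frac n\epsilon)$ non-overlapping arcs, each with the following properties.*

*(a) The gap varies on the arc by a factor of at most $8B$.*

*(b) The arc passes through points $P_0,\dots,P_N$, in this order or its reverse, with $u(P_j)=s_j$.*

*(c) We have $E(P_j)>0$ for all $j$, and $E(P_j)\le R^2s_1^2$ for all but at most $N/8$ indices $j$.*

*Proof.* Consider the integers $k<N$ with $t_k\le t_*$ and $t_{k+1}^2>2\epsilon$. Their number is $\min\{N,\frac12\log_2\frac1\epsilon\}-\mathcal O(1)=\Omega(\log\frac n\epsilon)$. For each of them the curve starts with $t>t_k$, and by (7) it ends with $t<t_{k+1}$.

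Take the arc from the last point with $t=t_k$ to the next point with $t=t_{k+1}$. These arcs do not overlap. On this arc $t_{k+1}\le t\le t_k$, so (7) and Lemma 4.3 give $t_{k+1}^2/2\le G\le Bt_k^2$. This is (a).

At an endpoint we have $t=t_l$ with $l\in\{k,k+1\}$, and $a_{l\bmod2}\ge t^2$. The tangents bounding the other variable $a_i$ from below are all at most $\frac34t^2$ there, and their multipliers sum to at least $\frac12$. Hence $a_i\le\frac34t^2+2\Lambda\le\frac45t^2$ by Lemma 4.3, which gives $(-1)^lu\ge\frac19$. So $u$ crosses $[0,\frac1{10}]$ on the arc. Taking for $P_j$ the first point with $u=s_j$ gives (b).

By (10), $E(P_j)=z_j/a>0$. If $E(P_j)>R^2s_1^2$, then (7), (10) and Lemma 4.3 give, at $P_j$,

$$1=\sum_{i=0}^N\frac{x_iz_i}{z_i}\le\frac{200BN^2}n\sum_{i=0}^N\frac{w_i}{R^2+(i-j)^2}.$$

Sum this over all such $j$, using $\sum_{l\in\mathbb Z}(R^2+l^2)^{-1}\le5/R$, $\sum_{i=0}^Nw_i\le2\kappa$ and $N\le n/8$. The number of such $j$ is at most $250B\kappa N/R\le N/8$. □

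**Theorem 4.2.** *In Example 2, for $n$ large and $2^{-n}\le\epsilon\le1/n$, with probability at least $1-\eta$,*

$$T_W=\Omega\Big(n\log\frac n\epsilon\Big),\qquad T_N=\Omega\Big(n^{5/4}\log\frac n\epsilon\Big).$$

*The first bound holds for every ordinary start.*

*Proof.* Let the start be ordinary. It suffices to count the breakpoints interior to one arc of Lemma 4.5. Call $j$ *close* if $E(P_j)\le R^2s_1^2$.

*The wide neighborhood.* Let $j$ be close, with $R<j<N-R$. Suppose that the curve is straight between $P_{j-R-1}$ and $P_{j+R+1}$. The map $y\mapsto(u,f/a)$ sends segments to segments, so $f/a$ is an affine function of $u$ on this part. Hence $E$ is a quadratic in $u$ with leading coefficient $-1$. It is positive at both ends, so $E(P_j)>(R+1)^2s_1^2$, a contradiction.

There is thus a breakpoint strictly between these two points. Each breakpoint serves at most $2R+2$ indices $j$, so the arc contains $\Omega(N)$ breakpoints.

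*The narrow neighborhood.* Apply Lemma 4.5 with $\gamma=(1+\tau)^3$. By Lemma 4.2 with $J=\{0,\dots,N\}$, we may assume $\min(w)=\mathcal O(n^{-2})$.

Put $\lambda=\eta/48$, and call $j\in\{0,\dots,N\}$ *regular* if $w_j\ge\lambda^2/n$. By Lemma 3.1(b) and Markov's inequality, we may also assume that at most $N/8$ indices are not regular. Our three assumptions on the start fail with total probability at most $\eta$.

For regular $j$ we have $\min(\omega_0)/(\omega_0)_j=\mathcal O(n^{-1/2})$. The first inequality in (5), applied to $v_j$ and to $\|v\|$, shows that throughout $\mathcal N_\tau$,

$$x_jz_j=\big(1+\mathcal O(n^{-1/2})\big)\frac{w_j\,G}{\|\omega_0\|^2}.\tag{11}$$

Let $S$ be the number of breakpoints interior to the arc. Together with the points $P_j$, they cut the part between $P_0$ and $P_N$ into at most $S+N$ straight pieces. On one piece, let $X$, $Z$ and $\Gamma$ be the ratios of the final to the initial values of $x_j$, $z_j$ and $G$, where $j$ is regular. Then $1/(8B)\le\Gamma\le1$.

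Since $Q=0$, the gap is affine. Applying (11) at the two ends and at the midpoint gives

$$XZ=\Gamma+\mathcal O(n^{-1/2}),\qquad(1+X)(1+Z)=2(1+\Gamma)+\mathcal O(n^{-1/2}).$$

Hence $X+Z=1+\Gamma+\mathcal O(n^{-1/2})$, and so $(Z-1)(Z-\Gamma)=\mathcal O(n^{-1/2})$. This implies

$$|\log Z|\le|\log\Gamma|+\mathcal O(n^{-1/4}).\tag{12}$$

At least $N/2$ indices $j<N$ are close and have both $j$ and $j+1$ regular. For each of them, (10) shows that $z_{j+1}/z_j$ is at least $1+R^{-2}$ at $P_j$ and less than $1$ at $P_{j+1}$.

Apply (12) to $j$ and $j+1$ on every piece between these two points, and sum over the pieces and over these $j$. The gap is nonincreasing, so the numbers $|\log\Gamma|$ of all pieces sum to at most $\log(8B)$. We obtain

$$\frac N2\log(1+R^{-2})\le2\log(8B)+\mathcal O(n^{-1/4})(S+N).$$

Therefore $S=\Omega(n^{5/4})$. □

**Corollary 4.1.** *Let $g=n$ be large and $2^{-n}\le\epsilon\le1/n$, and start at the center of gravity of $K_g$. Then the worst case of each of $T_C$, $T_N$ and $T_W$ over all strictly feasible CQO problems is $\Theta(n\log\frac n\epsilon)$.*

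*Proof.* The upper bound is in Theorem 3.1. In Example 2 the center of gravity is ordinary by Lemma 4.1, so Theorem 4.2 bounds $T_W$ from below for every fixed $\gamma$. By (5) and Lemma 4.4, the curves counted by $T_N$ and $T_C$ also lie in a fixed wide neighborhood. □

## 5. Conclusion

On the problems constructed here, following the weighted-path costs far more than $\sqrt n\log\frac n\epsilon$ iterations from all but a small fraction of the starting points. From a typical start, the worst-case order of the algorithm of [15] is $n^2\log\frac n\epsilon$. The update $\theta=1/(16\chi)$ lowers it to $n^{3/2}\log\frac n\epsilon$, and no constant update with bounded proximity does better.

With arbitrary steps, the exponents are $5/4$ in the narrow neighborhood, for nonincreasing gap, and $1$ in the wide one. We proved these two exponents sharp only for LO with fixed $m$. For general CQO our upper bound has exponent $3/2$, and closing this gap remains open. None of the lower bounds applies to methods that abandon the initial weights and move toward the central-path.
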